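\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\Rend}{R_{\mathrm{e}}}
\newcommand{\Rfix}{R_{\mathrm{fix}}}

\begin{document}

\title{The Critical Communication Range for Simultaneous Arrival in 3D over Switched Proximity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative guidance over switched graphs usually takes the graphs as given. This paper lets the motion generate them: two vehicles are linked when they are within a distance $R$. We consider $n$ point vehicles in 3D with unequal constant speeds and a common bound on lateral acceleration. The critical range $R^*$ is the infimum of the ranges at which they can reach a stationary target simultaneously, from suitable initial states arbitrarily far away, while staying connected. We prove two closed-form lower bounds, valid for all speeds and all switching, and show that each is exact in a limit. The first is exact as $n^2\eta\to0$, where $\eta$ is the relative spread of the speeds. The second is exact when each of a fixed set of speeds is shared by a growing number of vehicles. If the largest gap between speeds is at least a fixed fraction of their spread, then $R^*$ has order $\rho(\eta/n+\eta^{3/2})$ for all $n$ and $\eta$, where $\rho$ is the turning radius of the fastest vehicle. The first limit is attained from a common launch by a leaderless law that repeatedly sorts the vehicles into lanes. Switching is necessary to attain it: for a fixed number of vehicles with two nearly equal speeds, every fixed connected graph needs asymptotically at least $n/2$ times the range. For a prescribed library of connected graphs, a linear program gives the critical range in a joint limit of small spread and short dwell time.
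\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles that cannot change speed can still arrive together by bending their paths. A standard way of coordinating them is to exchange estimates of the time-to-go and drive these to agreement \cite{jeon}. This approach has been extended to switching networks in the plane \cite{zhao}. Recent work also enforces curvature bounds, through maximum consensus \cite{xiao} or joint path planning \cite{feurgard}.

Sinha and Kumar \cite{sk} treat 3D engagements with unequal speeds, lateral acceleration only, an uncertain time-to-go and a switched network. They list limited range among the reasons why links change. Their analysis takes the switching signal to be exogenous and needs every active graph to be connected. If links depend on range, however, connectivity is a property of the trajectories, and it conflicts with the kinematics. A faster vehicle can stay near a slower one only by turning, and its ability to turn is bounded. It is then natural to ask when the connectivity hypothesis can hold at all, and whether switching makes it harder or easier to satisfy.

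Connectivity maintenance is well developed for agents that can slow down and stop \cite{ji,zavlanos,savla}. For unequal constant speeds, Seyboth et al.\ \cite{seyboth} stabilize collective circular motions, including motion on concentric circles at a common angular rate. Helical formations in 3D appear in \cite{justh}. To our knowledge, the least range needed by a fleet of unequal constant speeds has not been determined, for either fixed or switching graphs.

We study this range for point vehicles with a common acceleration bound and freely chosen initial states. Our results are
\begin{itemize}
\item two explicit lower bounds that hold for every guidance law, a cruise range $\Rc$ and an endgame range $\Rend$ (Theorem~\ref{thm:lower});
\item a leaderless sorting law for a common launch and a small speed spread, which preserves connectivity under unknown time-varying speeds and gives exactly simultaneous arrival for known constant speeds (Theorem~\ref{thm:law});
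\item the asymptotic exactness of $\Rc$ when $n^2\eta\to0$ and of $\Rend$ when every speed is shared by many vehicles, together with the order of $R^*$ for all $n$ and $\eta$ when the largest speed gap is comparable to the spread (Theorems~\ref{thm:main} and~\ref{thm:many}); and
\item the asymptotic critical range of any library of connected graphs, for a small spread and a dwell time that is short but large compared with $\sqrt\eta$ (Theorem~\ref{thm:library}).
\end{itemize}
The ranges that we attain do not depend on the distance to the target. In contrast, holding consensus on the nominal time-to-go of \cite{sk} requires a range proportional to the distance flown after consensus (Proposition~\ref{prop:tgo}).

The lower bounds use a virial identity and the classical chord estimate for curves of bounded curvature. The sorting law uses concentric turns, as in \cite{seyboth}. Its rule for assigning lanes is an instance of max-weight scheduling \cite{te} and of greedy error diffusion on a polytope \cite{adler}.

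Section~\ref{sec:problem} formulates the problem and proves two combinatorial lemmas. Section~\ref{sec:main} contains the main results. Section~\ref{sec:examples} evaluates them on two fleets, and Section~\ref{sec:conclusions} concludes.

\section{Background and Problem Formulation}\label{sec:problem}

Place the target at the origin of $\mathbb R^3$. The position $p_i$ and velocity $v_i$ of the $i$th vehicle satisfy
\begin{equation}\label{eq:kin}
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad |v_i|=V_i,\qquad |a_i|\le A,
\end{equation}
where $a_i$ is measurable. Since the speed is constant, $a_i$ is normal to $v_i$. These are the kinematics of \cite{sk} in Cartesian coordinates, with a bound on the magnitude of the lateral acceleration. Vehicles are points and may coincide. Unless stated otherwise, $n\ge2$, $0<V_1\le\dots\le V_n$ and $V_1<V_n$. We write
\[
\eta=1-\frac{V_1}{V_n},\qquad \rho=\frac{V_n^2}{A},\qquad V=(V_i)_i,\qquad V^2=(V_i^2)_i,
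\]
and $\bar V$ for the mean speed. Every vehicle can fly every path of curvature at most $1/\rho$.

\begin{definition}
A \emph{salvo} is a solution of \eqref{eq:kin} on $[0,T]$ in which every vehicle first reaches the origin at time $T$. It is \emph{$R$-connected} if, at every $t\in[0,T]$, the graph with edges $\{i,j\}$ such that $|p_i(t)-p_j(t)|\le R$ is connected. The \emph{critical range} $R^*$ is the infimum of all $R$ such that, for every $L>0$, there is an $R$-connected salvo with $|p_i(0)|\ge L$ for all $i$. The range $\Rfix$ is defined in the same way, but with one connected graph whose edges must all stay within range throughout the salvo.
\end{definition}

\begin{problem*}
Determine $R^*$, and find a cooperative guidance law that operates near it.
\end{problem*}

For $x\in\mathbb R^n$, define the seminorm
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\frac2n\max_{S}\Big(\frac1{|S|}\sum_{i\in S}x_i-\frac1{n-|S|}\sum_{j\notin S}x_j\Big),
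\end{equation}
where $S$ runs over the nonempty proper subsets of $\{1,\dots,n\}$. It suffices to test the sets of the $k$ largest entries, $1\le k<n$. The \emph{cruise range} and the \emph{endgame range} are
\begin{equation}\label{eq:ranges}
\Rc=\frac{\Gamma(V^2)}{2A},\qquad
\Rend=\max_{1\le k<n}\frac{2V_{k+1}^2}{A}\,(\sin\alpha_k-\alpha_k\cos\alpha_k),\qquad
\alpha_k=\arccos\frac{V_k}{V_{k+1}}.
\end{equation}

Among vectors of zero sum, the unit ball of $\Gamma$ is the permutohedron
\[
\PP=\Big\{x:\ \sum_i x_i=0,\quad \sum_{i\in S}x_i\le\tfrac12|S|(n-|S|)\ \text{ for all }S\Big\}.
\]
It is convex and symmetric about the origin, and its elements satisfy $|x_i|\le(n-1)/2$. It contains every permutation of the vector $h$ with entries $h_k=(n+1)/2-k$. The bound on $|x_i|$ and \eqref{eq:Gamma} give
\begin{equation}\label{eq:spread}
\frac{\max x-\min x}{n-1}\le\Gamma(x)\le\frac{2(\max x-\min x)}{n},
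\qquad\text{hence}\qquad
\frac{\rho\eta}{2n}\le\Rc\le\frac{2\rho\eta}{n}.
\end{equation}

\begin{lemma}\label{lem:tree}
Let $d$ be the distance in a connected graph on $n$ vertices. Let $S$ be a set of $k$ vertices, and let $m=n-k$. Then
\[
\sum_{i\in S,\ j\notin S}d(i,j)\le\tfrac12\,kmn.
\]
\end{lemma}
\begin{proof}
It suffices to treat a tree. We use induction on $n$, the case $km=0$ being trivial. By symmetry, assume that $S$ contains a leaf. The distances from this leaf to the other vertices, in increasing order, are at most $1,2,\dots,n-1$. Its distances to the $m$ vertices outside $S$ therefore sum to at most $m(n+k-1)/2$. After the leaf is removed, the other pairs contribute at most $(k-1)m(n-1)/2$. These two bounds add up to $kmn/2$.
\end{proof}

Let $\rk(x)$ be the vector that assigns $h_k$ to the $k$th largest entry of $x$, with ties broken by index. Greedy error diffusion has bounded error on any polytope \cite{adler}. We need the following explicit invariant set, whose dilation factor does not depend on $n$.

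\begin{lemma}\label{lem:rank}
If $x\in2\PP$, then $x-\rk(x)\in\PP$.
\end{lemma}
\begin{proof}
Relabel the entries so that $\rk(x)=h$. Then $x$ lies in the polytope of zero-sum vectors that satisfy, for $1\le k<n$,
\[
x_k\ge x_{k+1},\qquad x_1+\dots+x_k\le2(h_1+\dots+h_k).
\]
By convexity, it suffices to prove $x-h\in\PP$ at the vertices of this polytope.

If the second constraint is active at $k$, then $x_k\ge2h_k>2h_{k+1}\ge x_{k+1}$, so the first is not. A vertex has at least $n-1$ active constraints, and hence exactly one for each $k$. Its indices therefore split into consecutive blocks $\{a,\dots,b\}$ on which $x$ is constant and has the same sum as $2h$. On such a block $x_k=h_a+h_b$, so $x_k-h_k=h_{a+b-k}$. Thus $x-h$ is a permutation of $h$.
\end{proof}

\section{Cooperative Guidance with Limited Range}\label{sec:main}

We first examine the range that time-to-go consensus requires. Let $r_i=|p_i|$, and let $\sigma_i$ be the angle between $v_i$ and $-p_i$. The nominal estimate in \cite{sk} is
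\[
t_{\mathrm{go}_i}=\frac{r_i}{V_i}\,(1+\kappa_i\sin^2\sigma_i),\qquad 0<\kappa_i<\tfrac16 .
\]
Once consensus is reached, and in the absence of uncertainty, these estimates count down together at unit rate.

\begin{proposition}\label{prop:tgo}
Suppose that $t_{\mathrm{go}_i}=T-t$ for all $i$ during the last $\tau_0$ units of time of an $R$-connected salvo. Then, for each $k<n$,
\[
R\ge\tfrac56\,\gamma^{3/2}\,V_{k+1}\tau_0,\qquad \gamma=1-V_k/V_{k+1}.
\]
\end{proposition}
\begin{proof}
Put $\tau=T-t$ and $y=\sin^2\sigma_i$. Differentiating $t_{\mathrm{go}_i}=\tau$ and using $\dot r_i=-V_i\cos\sigma_i$ gives
\[
\frac{\kappa_ir_i}{V_i}\,\dot y=-(1-\cos\sigma_i)+\kappa_iy\cos\sigma_i\le-(\tfrac12-\kappa_i)y\le-2\kappa_iy.
\]
Since $r_i/V_i\le\tau$, we have $\dot y\le-2y/\tau$, and so $y\le(\tau/\tau_0)^2$. At $\tau=\sqrt\gamma\,\tau_0$, the vehicles $i>k$ have $r_i\ge V_{k+1}\tau(1-\gamma/6)$. The others have $r_i\le V_{k+1}\tau(1-\gamma)$. Some link must join the two groups.
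\end{proof}

The next theorem gives the obstructions that no guidance law can avoid. It places no restriction on the information available to the vehicles or on the rate of switching.

\begin{theorem}\label{thm:lower}
For every fleet,
\[
R^*\ge\max\{\Rc,\Rend\},\qquad \Rfix\ge\max_{k<n}\frac{V_{k+1}^2-V_k^2}{2A}.
\]
More precisely, an $R$-connected salvo has $T\le V_nR/(A(\Rc-R))$ if $R<\Rc$, and $T<\pi V_n/A$ if $R<\Rend$.
\end{theorem}
\begin{proof}
Define $Q_{ij}=(p_i-p_j)\cdot(v_i+v_j)$. Because the speeds are constant,
\begin{equation}\label{eq:virial}
\dot Q_{ij}=V_i^2-V_j^2+(p_i-p_j)\cdot(a_i+a_j).
\end{equation}
Let $S$ attain the maximum in $\Gamma(V^2)$, and put $k=|S|$, $m=n-k$ and $Q=\sum_{i\in S,\,j\notin S}Q_{ij}$. Over these pairs, the terms $V_i^2-V_j^2$ sum to $kmnA\Rc$. By Lemma~\ref{lem:tree}, the distances $|p_i-p_j|$ sum to at most $kmnR/2$ at every instant. Hence
\[
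\dot Q\ge kmnA(\Rc-R),\qquad |Q|\le kmnV_nR,\qquad Q(T)=0.
\]
This proves the first bound on $T$.

Next, let $k$ attain the maximum in $\Rend$, and put $\tau=2V_{k+1}\alpha_k/A<\pi V_n/A$. Suppose that $T\ge\tau$. The heading of vehicle $i$ turns at a rate of at most $A/V_i$. For $i>k$, projecting its displacement over $[T-\tau,T]$ on its heading at time $T-\tau/2$ gives
\[
|p_i(T-\tau)|\ge\int_{-\tau/2}^{\tau/2}V_i\cos\frac{As}{V_i}\,ds
\ge\int_{-\tau/2}^{\tau/2}V_{k+1}\cos\frac{As}{V_{k+1}}\,ds=\frac{2V_{k+1}^2}{A}\sin\alpha_k.
\]
For $j\le k$ we have $|p_j(T-\tau)|\le V_k\tau=(2V_{k+1}^2/A)\,\alpha_k\cos\alpha_k$. Some link joins the two groups, so $R\ge\Rend$. This proves the second bound on $T$.

Since $T\ge L/V_n$, the two bounds imply $R^*\ge\max\{\Rc,\Rend\}$. Finally, if an edge $\{i,j\}$ stays within range for arbitrarily long times, then $Q_{ij}$ stays bounded, and \eqref{eq:virial} gives $|V_i^2-V_j^2|\le2AR$. For each $k<n$, a connected graph has an edge with $j\le k<i$. This proves the bound on $\Rfix$.
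\end{proof}

The proof suggests how to approach $\Rc$. The vehicles should fly abreast in a taut chain and turn at the limit, with the faster ones mostly on the outside. A fixed order in such a chain compensates only equally spaced speeds, so in general the order has to change. We build a maneuver in which the vehicles spread into lanes, turn, and merge again. The third dimension lets every lane change have the same length.

\begin{lemma}\label{lem:lanes}
Let $0<\nu\le1/400$, $0<\beta\le1$ and $\lambda_0>0$, and put
\[
D=2\nu\rho,\qquad \varphi=\arccos(1-\nu),\qquad \lambda=2\rho\varphi,\qquad
\Lambda=\lambda_0+4\lambda+\beta(\rho+D).
\]
There are paths $F(y,\cdot):[0,\Lambda]\to\mathbb R^3$, $|y|\le D$, of curvature at most $1/\rho$, with the following properties.
\begin{enumerate}
\item[(i)] They begin with a common straight segment of length $\lambda_0$. They end at a common point with a common tangent, both in a prescribed plane through that segment. The final tangent is turned through $\beta$ to a prescribed side.
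\item[(ii)] The length of $F(y,\cdot)$ on $[0,u]$ is $u+\beta y\chi(u)$, where $\chi$ is nondecreasing from $0$ to $1$ and does not depend on $y$.
\item[(iii)] $|F(y,u)-F(y',u)|\le|y-y'|$.
\item[(iv)] Every tangent is within $\varphi$ of a direction between the initial and final tangents.
\end{enumerate}
Moreover, $\varphi\le\frac32\sqrt\nu$ and $D\le\lambda\le3\rho\sqrt\nu$.
\end{lemma}
\begin{proof}
Take an orthonormal frame $e_1,e_2,e_3$, with $e_1$ the initial tangent and $-e_2$ the side of the turn. An \emph{S-curve} consists of two coplanar arcs of radius $\rho$ and angle $\varphi$ with opposite curvatures. It has length $\lambda$, restores the heading, and shifts the path sideways by $2\rho(1-\cos\varphi)=D$ in any chosen normal direction.

After the straight segment, lane $y$ follows two S-curves, with shifts in the unit directions
\[
b_\pm(y)=\frac{y}{2D}\,e_2\pm\sqrt{1-\frac{y^2}{4D^2}}\;e_3 .
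\]
The total shift is $ye_2$. The lanes then follow concentric arcs of angle $\beta$ and radius $\rho+D+y\ge\rho$. Finally, two S-curves undo the two shifts in the rotated frame. On the concentric arcs, let $u$ advance by $\rho+D$ per radian. Elsewhere let it advance with arc length. Then (i), (ii) and (iv) hold, with $\chi$ the completed fraction of the turn.

Property (iii) is clear on the straight segment and on the concentric arcs. On the S-curves, the forward coordinate does not depend on $y$. The transverse position is $d_1b_++d_2b_-$, where $d_1,d_2\in[0,D]$ depend only on $u$. Its derivative in $y$ has norm at most
\[
\frac{d_1+d_2}{2D}+\frac{|d_1-d_2|}{2\sqrt3\,D}\le\frac{\max\{d_1,d_2\}}{D}\le1 .
\]
The last estimates follow from $\varphi=2\arcsin\sqrt{\nu/2}$ and from the fact that an S-curve is longer than its shift.
\end{proof}

We call this maneuver a \emph{stage}, and its initial point a \emph{gate}. The guidance law is simple to state: \emph{at each gate, the vehicle that is furthest ahead takes the outermost lane, the next one takes the adjacent lane, and so on.} The rule does not use the speeds, so we allow them to be uncertain. A vehicle of varying speed at most $V_{\max}$ can follow any path of curvature at most $A/V_{\max}^2$ with lateral acceleration at most $A$.

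\begin{theorem}\label{thm:law}
Let $g>0$ satisfy $\nu:=ng\le1/400$. Let the speeds be measurable functions of time with
\[
0<V_{\min}\le V_i(t)\le V_{\max},\qquad \Gamma(V(t))\le g\,\bar V(t).
\]
Put $\rho=V_{\max}^2/A$ and
\[
R=\rho\,\big(\sqrt g+16\,\nu^{3/4}\big)^2,\qquad
\beta=\max\big\{20\sqrt\nu,\ (\sqrt\nu/n)^{1/2}\big\}.
\]
Suppose that the vehicles start at a common point, heading toward the target, at a sufficiently large distance $L$.
\begin{enumerate}
\item[(a)] The sorting law \eqref{eq:law} below brings every vehicle to the target. The graph of range $R$ is connected up to the first arrival, and the arrival times differ by at most $4\beta\nu\rho/V_{\min}$.
\item[(b)] If the speeds are constant and are shared at launch, then adding one constant lane offset for each vehicle yields an $R$-connected salvo.
\end{enumerate}
In both cases no vehicle flies farther than $(1+o(1))L$ as $\nu\to0$, uniformly in $n$.
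\end{theorem}
\begin{proof}
Use the notation of Lemma~\ref{lem:lanes} with $\lambda_0\in[\lambda,2\lambda]$, and set the lane spacing to
\[
\ell=g\rho\,(1+20\sqrt\nu/\beta).
\]
Since $20\sqrt\nu\le\beta\le1$, we have $\ell\le2g\rho$ and $\Lambda\le18\rho\sqrt\nu+\beta\rho(1+2\nu)$. Therefore
\begin{equation}\label{eq:param}
(n-1)\ell\le D,\qquad g\Lambda\le\beta\ell .
\end{equation}
With $\varepsilon=n\sqrt\nu$, the choice of $\beta$ gives $\sqrt\nu/\beta\le\sqrt\varepsilon$ and $n\beta\le20\varepsilon+\sqrt\varepsilon$. Hence
\begin{equation}\label{eq:budget}
\ell+6\beta D=g\rho\Big(1+\frac{20\sqrt\nu}{\beta}+12n\beta\Big)
\le g\rho\,(1+32\sqrt\varepsilon+240\varepsilon)\le g\rho\,(1+16\sqrt\varepsilon)^2=R.
\end{equation}

\emph{The route.} Join stages whose turns lie in one plane and follow the pattern left, right, right, left. The last two stages of each group mirror the first two. Each group therefore returns to the launch line with the launch heading. Its advance along that line is a positive, strictly increasing affine function of $\lambda_0$. For every large $L$ we can thus choose $\lambda_0\in[\lambda,2\lambda]$ and a number $K\ge2/\beta$ of stages so that the route ends at the target. The route does not depend on the lanes selected.

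All headings stay within $\beta+\varphi<\pi/2$ of the launch heading. No path meets the target before its end, and each has length at most $L/\cos(\beta+\varphi)$. This proves the last assertion of the theorem.

\emph{The law.} Let $s_i(t)=\int_0^tV_i$, let $\bar s$ be the mean of the $s_i$, and define $t_k$ by $\bar s(t_k)=k\Lambda$. Let $y_k\in\mathbb R^n$ be the vector of lanes in stage $k$, $0\le k<K$. It will always have zero sum. When $\bar s(t)=k\Lambda+u$ with $0\le u\le\Lambda$, the \emph{nominal position} of vehicle $i$ is the point $F(y_{k,i},u)$ of stage $k$. By Lemma~\ref{lem:lanes}(ii), the signed distances by which the vehicles lead their nominal positions, measured along their own paths, form the vector
\begin{equation}\label{eq:lead}
\xi(t)=s(t)-\bar s(t)\mathbf 1-\beta\sum_{j<k}y_j-\beta\chi(u)\,y_k .
\end{equation}
In particular, $\xi_i(t_k)$ is the signed distance of vehicle $i$ past gate $k$, and $t_k$ is the instant at which these distances sum to zero. The law is
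\begin{equation}\label{eq:law}
y_k=\ell\,\rk\big(\xi(t_k)\big).
\end{equation}

\emph{Proof of (a).} For $t\in[t_k,t_{k+1}]$, put
\[
x_k=\frac{\xi(t_k)}{\beta\ell},\qquad z_k(t)=\frac1{\beta\ell}\int_{t_k}^t(V-\bar V\mathbf 1).
\]
By \eqref{eq:param}, $\Gamma(z_k(t))\le g\Lambda/(\beta\ell)\le1$, so $z_k(t)\in\PP$. We have
\begin{equation}\label{eq:rec}
x_0=0,\qquad x_{k+1}=x_k-\rk(x_k)+z_k(t_{k+1}).
\end{equation}
Lemma~\ref{lem:rank} gives $x_k\in2\PP$ for all $k$. Thus $|\xi_i(t_k)|\le\beta(n-1)\ell\le\beta D\le\lambda_0$. At time $t_k$, no vehicle has yet passed the straight segment of stage $k$, so the law is causal. All vehicles are then within $2\beta D<R$ of one another, so they can compare their leads directly.

During stage $k$,
\[
\frac{\xi(t)}{\beta\ell}=(1-\chi)\,x_k+\chi\,\big(x_k-\rk(x_k)\big)+z_k(t)\in3\PP .
\]
Each vehicle is therefore within $\frac32\beta D$ of its nominal position. By Lemma~\ref{lem:lanes}(iii), vehicles of consecutive rank are within $\ell+3\beta D\le R$, and these pairs form a spanning path. Since $\xi(t_K)$ has zero sum, the first arrival occurs by time $t_K$. Since $|\xi_i(t_K)|\le\beta D$, every arrival time is within $\beta D/V_{\min}$ of $t_K$.

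\emph{Proof of (b).} With known constant speeds, the recursion \eqref{eq:rec} can be computed at launch. Use the lanes
\[
y_k=\ell\,\big(\rk(x_k)+x_K/K\big).
\]
The offsets have zero sum and size at most $D/K$, so $|y_{k,i}|\le D/2+D/K\le D$. By \eqref{eq:lead}, they change $\xi(t)$ by $-\beta\ell\,(k+\chi)\,x_K/K$. Hence $\xi(t)\in5\beta\ell\PP$ throughout, and $\xi(t_K)=0$. All vehicles arrive at time $t_K$. Vehicles of consecutive rank stay within
\[
\ell+2D/K+5\beta D\le\ell+6\beta D\le R,
\]
by \eqref{eq:budget}.
\end{proof}

When there are no ties, $\rk(\xi)_i=\frac12\sum_j\operatorname{sign}(\xi_i-\xi_j)$. The law \eqref{eq:law} is thus a sampled signum consensus term, of the kind used in \cite{sk} to reject uncertainty. Here it commands a lateral position, and in doing so it also keeps the graph connected. By \eqref{eq:spread}, part (a) covers arbitrary speed variations within a band $V_{\max}-V_{\min}\le\nu V_{\min}/2$.

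We now return to constant speeds and compare the upper and lower bounds.

\begin{theorem}\label{thm:main}
For every $n$ and every choice of speeds,
\begin{equation}\label{eq:sandwich}
\max\{\Rc,\Rend\}\le R^*\le\Big(\sqrt{\Rc}+27\sqrt{\rho\,\eta^{3/2}}\Big)^2 .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $R^*/\Rc\to1$ along any sequence of fleets with $n^2\eta\to0$.
\item[(b)] If $\max_k(V_{k+1}-V_k)\ge\theta\,(V_n-V_1)$ for some $\theta>0$, then the ratio of $R^*$ to $\rho\,(\eta/n+\eta^{3/2})$ lies between two positive constants that depend only on $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, suppose first that $\eta\le10^{-3}$. Apply Theorem~\ref{thm:law}(b) with $g=\Gamma(V)/\bar V$. This is allowed because $\nu\le2\eta/(1-\eta)<1/400$, by \eqref{eq:spread}. For $i>j$ we have $V_i^2-V_j^2\ge2V_1(V_i-V_j)$. Hence $\Gamma(V^2)\ge2V_1\Gamma(V)$ and $g\rho\le\Rc/(1-\eta)^2$. Using $\Rc\le\rho\eta$, we obtain
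\[
\sqrt{R^*}\le\frac{\sqrt{\Rc}}{1-\eta}+16\sqrt\rho\,\Big(\frac{2\eta}{1-\eta}\Big)^{3/4}
\le\sqrt{\Rc}+(0.01+26.94)\sqrt\rho\;\eta^{3/4}.
\]

For larger spreads we use helices. Take $0<U<V_1$, and put $W_i=(V_i^2-U^2)^{1/2}$ and $\Omega=A/W_n$. In $\mathbb R\times\mathbb C$, with $\tau=T-t$, the curves
\[
p_i=\Big(U\tau,\ \frac{W_i}{\Omega}\big(e^{\mathrm i\Omega\tau}-1\big)\Big)
\]
form a salvo that starts at distance at least $UT$. They satisfy $|p_i-p_j|\le2|W_i-W_j|/\Omega$. Letting $U\to0$ gives, for every fleet,
\begin{equation}\label{eq:helix}
R^*\le\Rfix\le\frac{2V_n}{A}\max_k\,(V_{k+1}-V_k)\le2\rho\eta .
\end{equation}
If $\eta>10^{-3}$, then $2\rho\eta\le64\rho\eta^{3/2}$. This completes the proof of \eqref{eq:sandwich}.

Part (a) follows because $\rho\eta^{3/2}/\Rc\le2n\sqrt\eta$. For (b), concavity of the cosine on $[0,\pi/2]$ and the inequality $\alpha^2\ge2(1-\cos\alpha)$ give
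\[
\sin\alpha-\alpha\cos\alpha=\int_0^\alpha(\cos u-\cos\alpha)\,du\ge\frac\alpha2(1-\cos\alpha)\ge\frac{(1-\cos\alpha)^{3/2}}{\sqrt2}.
\]
At the largest gap, $V_{k+1}-V_k\ge\theta\eta V_n$ and $V_{k+1}\ge V_1+\theta(V_n-V_1)\ge\theta V_n$. Therefore
\[
\Rend\ge\frac{\sqrt2}{A}\,V_{k+1}^{1/2}(V_{k+1}-V_k)^{3/2}\ge\sqrt2\,\theta^2\rho\,\eta^{3/2}.
\]
Together with \eqref{eq:spread} and \eqref{eq:sandwich}, this proves (b).
\end{proof}

The scale $n^2\eta$ in (a) is the correct one. For a fleet with two speeds, part (b) shows that $R^*/\Rc\to\infty$ when $n^2\eta\to\infty$. Adding vehicles then ceases to reduce the order of the range, because the endgame dominates. The next theorem shows that the endgame bound also has the exact constant, at arbitrary speed ratios.

\begin{theorem}\label{thm:many}
Fix $A$ and speeds $0<c_1<\dots<c_m$, with $m\ge2$. Suppose that every vehicle has one of these speeds and that each speed is used by at least $q$ vehicles. Then
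\[
\Rend\le R^*\le\Rend+Cq^{-1/2},
\]
where $C$ depends only on $A$ and the $c_j$.
\end{theorem}
\begin{proof}
Only the upper bound needs proof. Reverse time, so that the vehicles leave the origin together. Fix $0<U\le c_1/2$ and give every vehicle the axial coordinate $Ut$. In the transverse plane, class $j$ must then move at speed $W_j=(c_j^2-U^2)^{1/2}$, and it may turn with radius $\rho_j=W_j^2/A$.

Put $s_0=4\rho_m/W_1$. For $(s,\psi)\in[0,s_0]\times[0,2\pi]$, let $\zeta_j(t;s,\psi)$ be the planar motion that goes straight in direction $\psi$ until time $s$ and then turns left with radius $\rho_j$ forever. We have
\[
|\partial_s\zeta_j|\le2W_j,\qquad |\partial_\psi\zeta_j|=|\zeta_j|\le W_js_0+2\rho_j .
\]
So $\zeta_j$ is Lipschitz in $(s,\psi)$, uniformly in $t$ and $U$.

At time $t$, the image of $\zeta_j$ is compact, connected and invariant under rotations. It is therefore an annulus, possibly degenerate, with radii $r_j^-\le r_j^+$. The choices $s=0$ and $s=s_0$ give
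\[
r_j^-\le2\rho_j\Big|\sin\frac{W_jt}{2\rho_j}\Big|\le\min\{W_jt,\,2\rho_m\}\le r_j^+ .
\]
It follows that $r_j^-\le r_{j+1}^+$ and that
\[
r_{j+1}^--r_j^+\le\sup_{t\ge0}\Big(2\rho_{j+1}\Big|\sin\frac{W_{j+1}t}{2\rho_{j+1}}\Big|-W_jt\Big)
=2\rho_{j+1}(\sin\alpha-\alpha\cos\alpha),
\]
where $\alpha=\arccos(W_j/W_{j+1})$. The right-hand side thus bounds the distance between consecutive annuli at all times. Its maximum over $j$ tends to $\Rend$ as $U\to0$.

Assign the vehicles of each class to the points of a uniform $\lfloor\sqrt q\rfloor\times\lfloor\sqrt q\rfloor$ grid of parameters, using every point at least once. At every time, each class is connected at range $O(q^{-1/2})$ and is $O(q^{-1/2})$-dense in its annulus. Since $U>0$, reversing time gives salvos from arbitrarily large distances. Letting $U\to0$ proves the claim.
\end{proof}

Unlike Theorem~\ref{thm:law}, this construction makes no attempt to keep the flight short. Its speed of approach $U$ is small.

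Finally, consider a switched network in the sense of \cite{sk}, with a library $\GG=\{\GG_1,\dots,\GG_B\}$ of connected graphs whose edge sets are $\mathcal E_b$. Define $R^*(\GG,\delta)$ like $R^*$, with the following requirement. The interval $[0,T]$ is divided into intervals of length at least $\delta$, and on each of them all edges of some $\GG_b$ stay within range. The designer chooses the switching signal. Put
\[
\|x\|_\GG=\min\Big\{\sum_{b=1}^B\ \max_{\{i,j\}\in\mathcal E_b}|x^b_i-x^b_j|\ :\ x=x^1+\dots+x^B\Big\}.
\]
This seminorm is the value of a linear program. By Lemma~\ref{lem:tree}, $\Gamma(x)\le\|x\|_\GG\le\max x-\min x$.

\begin{theorem}\label{thm:library}
Fix $n$, $\GG$, $A$ and $V_n$. If $\eta\to0$, $\delta\to0$ and $\delta/\sqrt\eta\to\infty$, then
\[
R^*(\GG,\delta)=(1+o(1))\,\frac{\|V^2\|_\GG}{2A}.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $g=\|V\|_\GG/\bar V$. An optimal decomposition gives
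\[
V-\bar V\mathbf 1=\|V\|_\GG\sum_b\mu_bf^b,
\]
where the $\mu_b$ are convex weights, and $f^b$ has zero sum and changes by at most $1$ across each edge of $\GG_b$. By Lemma~\ref{lem:tree}, $f^b\in\PP$.

Use the route from the proof of Theorem~\ref{thm:law}, with $\nu=ng=O(\eta)$, $\beta=\max\{\eta^{1/4},\delta A/V_n\}$ and $K\ge2B/\beta$. For small $\eta$ and $\delta$ we have $20\sqrt\nu\le\beta\le1$, so \eqref{eq:param} holds. Each stage lasts $\Lambda/\bar V\ge\beta\rho/V_n\ge\delta$.

Let $\Delta_b(k)$ be $\mu_bk$ minus the number of times that graph $b$ is used before stage $k$. In stage $k$, use a graph $b_k$ with the largest $\Delta_b(k)$. These numbers sum to zero, so the largest is nonnegative, and by induction all of them are at least $-1$. Thus $\sum_b|\Delta_b(k)|\le2B$, and $x_k:=\sum_b\Delta_b(k)f^b$ lies in $2B\PP$. Take the lanes
\[
y_k=\ell'\,(f^{b_k}+x_K/K),\qquad \ell'=g\Lambda/\beta\le\ell .
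\]
They satisfy $|y_{k,i}|\le D/2+BD/K\le D$. By \eqref{eq:lead}, $\xi(t_k)=\beta\ell'(x_k-kx_K/K)$, and $\xi(t)\in(4B+2)\beta\ell'\PP$ at all times. In particular $\xi(t_K)=0$, so the arrival is simultaneous. During stage $k$, each edge of $\GG_{b_k}$ has length at most
\[
\ell+O(\beta D)=(1+o(1))\,g\rho .
\]
Now $V_i^2=V_n^2+2V_n(V_i-V_n)+O(\eta^2)$, while $\|V\|_\GG\ge\eta V_n/(n-1)$. Hence $g\rho=(1+o(1))\|V^2\|_\GG/(2A)$.

\emph{Lower bound.} Consider admissible salvos of range $R$ with $T\to\infty$. Put $z_i=p_i-p_1$ and $Z=nR$, so that $|z_i|\le Z$ and $|\ddot z_i|\le2A$. Taylor's formula over a time $\sqrt{2Z/A}$ gives Landau's estimate $|\dot z_i|\le2\sqrt{2AZ}$. Direct expansion gives
\[
Q_{ij}=Q_{i1}-Q_{j1}+z_i\cdot\dot z_j-z_j\cdot\dot z_i ,
\]
and the last two terms together have size at most $4Z\sqrt{2AZ}$.

For a dwell interval $I$, let $x_i^I$ be $|I|V_i^2$ minus the increment of $Q_{i1}$ over $I$. By \eqref{eq:virial}, on each edge that is active during $I$,
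\[
|x_i^I-x_j^I|\le2AR|I|+8Z\sqrt{2AZ}\le2AR|I|\Big(1+\frac{4n}{\delta}\sqrt{\frac{2nR}{A}}\Big).
\]
The increments telescope, so $\sum_Ix^I=TV^2+O(1)$ as $T\to\infty$. Subadditivity of the seminorm yields
\[
\|V^2\|_\GG\le2AR\Big(1+\frac{4n}{\delta}\sqrt{\frac{2nR}{A}}\Big).
\]
Let $R$ decrease to $R^*(\GG,\delta)$, which is $O(\eta)$ by the upper bound. The factor in parentheses is then $1+O(\sqrt\eta/\delta)=1+o(1)$.
\end{proof}

For a library with one graph, the dwell time plays no role. Theorem~\ref{thm:library}, applied to the path that orders the vehicles by speed, shows that the bound on $\Rfix$ in Theorem~\ref{thm:lower} is asymptotically exact for fixed $n$ as $\eta\to0$.

\section{Examples}\label{sec:examples}

The numbers in this section are evaluations of the formulas above. No simulation is involved.

First take the five speeds used in \cite{sk}, namely $385$, $390$, $395$, $400$ and $405$~m/s, with $A=392.4$~m/s$^2$. Theorem~\ref{thm:lower} and \eqref{eq:helix} give $5.0\text{ m}\le R^*\le10.4\text{ m}$. Any larger range suffices at every distance from the target, whereas the requirement in Proposition~\ref{prop:tgo} grows without bound. These speeds are equally spaced, and a fixed path is already within about a factor of two of the optimum.

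Next take a fleet with only two speeds. However the vehicles are divided between the speeds,
\[
\Rc=\frac{V_n^2-V_1^2}{nA},\qquad \Rfix\ge\frac{V_n^2-V_1^2}{2A}=\frac n2\,\Rc .
\]
By Theorems~\ref{thm:main} and~\ref{thm:library}, $\Rfix/R^*\to n/2$ for fixed $n$ as $\eta\to0$. Switching also helps at a finite spread. For speeds of $385$ and $405$~m/s and the same $A$, every fixed connected graph needs more than $20.1$~m, whatever the number of vehicles. By Theorem~\ref{thm:many}, $R^*$ tends to $\Rend\approx8.7$~m as both classes grow.

\section{Conclusions}\label{sec:conclusions}

When links are limited by range, a fleet of unequal constant speeds can stay connected through a long simultaneous approach only at or above a positive critical range. We found two obstructions, one from the cruise and one from the endgame. The first is exact as $n^2\eta\to0$, and the second is exact when every speed is shared by many vehicles. Together they give the order of the critical range whenever the largest speed gap is comparable to the spread. In this setting a changing topology is useful to the designer, since deliberate switching can work at a range where every fixed graph fails.

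The results concern point vehicles with chosen initial states and ignore collisions. The constant $27$ in \eqref{eq:sandwich} is not optimized, and that upper bound improves on \eqref{eq:helix} only for very small spreads. The exact value of $R^*$ between the two limits, its order for arbitrary speed distributions, and the case of unequal acceleration bounds remain open.

\end{document}
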